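\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nb}{\mathcal{N}}

\title{Sparsity and Global Convergence in Sinkhorn Layers with Linear Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Sinkhorn layer turns scores on a mask into a transport plan with prescribed marginals. We ask on which masks exact gradient descent on the scores, with a small constant step, minimizes a linear transport cost. On a dense mask of any size, we prove convergence to the optimal plan for all positive marginals, all generic costs, and all initial scores. No other 3-connected mask has this property. If even one edge is missing, then for any initial scores, zero included, there is an open set of marginals and costs on which descent converges to a wrong vertex and achieves an arbitrarily small fraction of the possible decrease. The proof combines a sign test for which vertices attract descent with a theorem on spanning trees in electrical networks. The bad marginals are far from uniform, and unit marginals obey a different rule. There, descent solves every generic problem if the circumcenter of the feasible polytope lies in its relative interior, and can be trapped if the circumcenter lies outside. Regular masks pass this test, long sequences with global hub tokens fail it, and Erd\H{o}s--R\'enyi masks have a sharp threshold at mean degree $(\ln n)/(4\ln 2-2)$. Score-uniform gradient mixing is neither necessary nor sufficient for global convergence.
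\end{abstract}

\section{Introduction}

Sinkhorn layers are used to learn rankings, permutations, and doubly stochastic attention \cite{adams,mena,sander}. On long inputs, attention is usually restricted to a sparse mask built from local windows, random edges, and global tokens \cite{longformer,bigbird}. Forde \cite{forde} asked how this choice affects the backward pass of a Sinkhorn layer. He characterized the masks and marginals on which one scaling cycle contracts gradient errors uniformly over all scores, and traced every failure to a boundary face of the transportation polytope.

Mixing governs the cost of computing a gradient. It leaves open the question that motivates mask design: once the gradient is computed, does training reach the right plan? We study the most basic case, in which each edge has a free score and the loss is a linear cost. For row-wise softmax, descent then converges to an optimum on every mask \cite{agarwal,mei}. A Sinkhorn layer is equally expressive on its own feasible set, since it outputs every strictly positive feasible plan, so one might expect the same answer.

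The answer is the same for dense masks, and different for every other 3-connected mask. Near a vertex, the updates that suppress expensive edges also move the row and column scalings. These can shrink a cheap edge so quickly that the total gradient it ever receives is finite. Whether this happens depends on the signs of a least-squares fit to the support of the vertex. On a dense $m\times n$ mask the fit is always at least $1/(mn)$, and deleting one edge can make it negative.

\paragraph{Contributions.}
All statements concern linear losses and exact gradient descent with a small constant step.
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{Vertex dichotomy (Section~\ref{sec:vertex}).} If the additive fit to the support of a vertex is positive off that support, then for generic costs descent converges to the vertex only when it is optimal. If the fit has a negative entry there, the vertex is a spurious attractor for an open set of costs. Degenerate vertices are included.
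\item \textbf{Density characterization (Section~\ref{sec:dense}).} A 3-connected mask solves every generic transport problem, over all strictly feasible marginals, if and only if it is dense. The other 3-connected masks fail from any prescribed initialization, for suitable marginals and costs.
\item \textbf{Unit marginals (Section~\ref{sec:unit}).} Outside a boundary case, one linear system decides whether a mask solves every generic assignment problem. We evaluate this test for regular, hub, and random masks.
\item \textbf{Separation from mixing (Section~\ref{sec:example}).} An exact $4\times3$ example has a spurious attractor even though its score-uniform contraction coefficient can be made arbitrarily small.
\end{enumerate}

\paragraph{Scope.}
The mask is fixed, the scaling is run to convergence, and the scores are the trained parameters. The results describe limits of training and asymptotic rates. They do not bound the length of transients.

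\paragraph{Relation to prior work.}
Derivatives of the Sinkhorn map appear in \cite{luise,eisenberger}, and our bound on them is a network case of the boundedness of weighted projections \cite{stewart}. Li, Sha, and Yang \cite{li} study the dynamics of Sinkhorn logits on the Birkhoff polytope, including the slowdown near vertices. Mirror descent on transport polytopes has global guarantees \cite{helmbold,ballu}, but it does not backpropagate through the layer.

The closest mechanism to ours occurs in softmax models with shared features. Tarzanagh et al.\ \cite{tarzanagh} show that attention can converge in a max-margin direction to tokens that are only locally optimal, and Lin et al.\ \cite{lin} give failures and sufficient feature conditions for log-linear policy gradient. Our traps are max-margin directions of this kind. Our sign test is the analogue of the condition that every data point is a support vector \cite{hsu}. We also adapt the comparison with a logarithmic ray from \cite{soudry} and the normalized-margin argument from \cite{lyu,ji}. Here no parameters are shared, and the obstruction comes from the mask and marginals alone. To our knowledge, the convergence theorem for dense masks, its converse, and the circumcenter test are new.

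\section{How Scores Move Under a Linear Loss}
\label{sec:calculus}

We view a mask $\Omega\subseteq[m]\times[n]$ as a bipartite graph on rows and columns. It is \emph{dense} if $\Omega=[m]\times[n]$. It is \emph{3-connected} if it has at least four nodes and stays connected after any two are deleted. Let $\Pi(a,b;\Omega)$ be the polytope of nonnegative plans on $\Omega$ with row sums $a$ and column sums $b$, and let $T=\one^\top a=\one^\top b$. Its vertices are the plans whose support is a forest \cite{deloera}. Table~\ref{tab:notation} lists further notation.

\begin{table}[h]
\centering\small
\caption{\textbf{Notation.} Unmarked norms and inner products are Euclidean.}
\label{tab:notation}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$\cA\subseteq\R^\Omega$ & Additive arrays $(u_i+v_j)_{(i,j)\in\Omega}$\\
$\cZ=\cA^\perp$ & Arrays with zero row and column sums\\
$\pi_\cA,\ \pi_\cZ$ & Orthogonal projections onto these subspaces\\
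$V;\ F,\ N$ & A vertex of the polytope; its support $F$ and $N=\Omega\setminus F$\\
$Q^F=\pi_\cA\one_F$ & Least-squares additive fit to the indicator of $F$\\
\bottomrule
\end{tabular}
\end{table}

\begin{assumption}[Strict feasibility]
\label{ass}
The marginals are positive, $\Pi(a,b;\Omega)$ contains a plan with full support $\Omega$, and $\Omega$ contains a cycle.
\end{assumption}

We assume this throughout. The last condition only excludes one-point polytopes. For scores $S\in\R^\Omega$, the layer outputs the maximizer $P(S)$ of $\ip SP-\sum_eP_e\log P_e$ over the polytope. Equivalently, $P(S)$ is the unique positive feasible plan with $\log P-S\in\cA$ \cite{idel}. By the implicit function theorem it is smooth in the scores and marginals.

Given a cost $c\in\R^\Omega$, we train by
\begin{equation}
\label{eq:gd}
\ell(S)=\ip c{P(S)},\qquad S_{t+1}=S_t-\eta\nabla\ell(S_t),\qquad P_t=P(S_t).
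\end{equation}
The step is \emph{admissible} if $0<\eta\le1/L$, where $L=(m+n)^2T\|c\|_\infty$. The cost is \emph{generic} if its alternating sum around every cycle of $\Omega$ is nonzero. This excludes finitely many hyperplanes and makes the optimal plan unique.

\begin{proposition}[Derivatives of the layer]
\label{prop:calculus}
Let $P=P(S)$. For $h\in\R^\Omega$, let $\tilde h$ be the unique element of $h+\cA$ with $P\odot\tilde h\in\cZ$. The derivative of $\log P$ in direction $h$ is $\tilde h$, and
\[
\nabla\ell(S)=P\odot\tilde c,\qquad \nabla^2\ell(S)[h,h]=\sum_eP_e\tilde c_e\tilde h_e^2 .
\]
Moreover, $\|\tilde h\|_\infty\le(m+n)\|h\|_\infty$ and $\|P\odot\tilde h\|_1\le(m+n)\|P\odot h\|_1$.
\end{proposition}

Each score therefore moves at a speed equal to its edge mass times its reduced cost $\tilde c_e$.

\begin{proposition}[Convergence to a vertex]
\label{prop:vertex}
For a generic cost, an admissible step, and any $S_0$, the plans $P_t$ converge to a vertex of $\Pi(a,b;\Omega)$.
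\end{proposition}

Both propositions are proved in Appendix~\ref{app:calculus}. We call the layer $(\Omega,a,b)$ \emph{trainable} if this vertex is optimal for every generic cost, admissible step, and initialization.

\section{From Graph Support to Global Convergence}

\subsection{The Vertex Dichotomy}
\label{sec:vertex}

\begin{theorem}[Vertex dichotomy]
\label{thm:vertex}
Let $V$ be a vertex with support $F$, and let $N=\Omega\setminus F$.
\begin{enumerate}[leftmargin=1.5em]
\item Suppose $Q^F_e>0$ for all $e\in N$. If $c$ is generic, $\eta$ is admissible, and $P_t\to V$, then $V$ is optimal and
\[
\lim_{t\to\infty}\eta t\,\ip c{P_t-V}=\sum_{e\in N}Q^F_e .
\]
\item Suppose $Q^F_e<0$ for some $e\in N$. Then there is a nonempty open set of generic costs for which $V$ is not optimal and yet, for every admissible step, $P_t\to V$ from a nonempty open set of initial scores.
\end{enumerate}
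\end{theorem}

In case (2) we call $V$ a \emph{trap}.

\begin{proof}[Proof sketch]
Let $x$ minimize $\|\pi_\cZ x\|$ subject to $x=0$ on $F$ and $x\ge1$ on $N$. In case (1) we may take $x=\one_N$. A margin inequality then aligns the gradient with $\pi_\cZ\one_N$, which equals $Q^F$ on $N$. So the reduced costs on $N$ are positive along a subsequence, which certifies optimality. In case (2) some $x_e$ exceeds one. Near the ray $-x\log t$, the mass of such an edge is summable in $t$, so the edge cannot pull the trajectory away however cheap it is. (See Appendix~\ref{app:vertex}.)
\end{proof}

\subsection{The Density Characterization}
\label{sec:dense}

The following is our main result.

\begin{theorem}[Among 3-connected masks, only dense masks are always trainable]
\label{thm:main}
\leavevmode
\begin{enumerate}[leftmargin=1.5em]
\item Let $\Omega$ be dense, with $m,n\ge2$. For all positive marginals of equal mass, every generic cost, every admissible step, and every $S_0$, the plans $P_t$ converge to the optimal plan, with cost gap $\Theta(1/t)$ as $t\to\infty$.
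\item Let $\Omega$ be 3-connected and not dense. For every $S_0$ and every $\epsilon_0\in(0,1)$, there is a nonempty open set of strictly feasible marginals and generic costs on which, for every admissible step, $P_t$ converges to a non-optimal vertex $V$ with
\[
\ip c{P_0}-\ip cV\ \le\ \epsilon_0\Bigl(\ip c{P_0}-\min_{P\in\Pi(a,b;\Omega)}\ip cP\Bigr).
\]
\end{enumerate}
\end{theorem}

Openness is relative to the constraint $\one^\top a=\one^\top b$.

\begin{proof}[Proof of (1)]
The support $F$ of a vertex is a forest that meets every row and column. The additive fit to a full matrix is the row mean plus the column mean minus the overall mean. Hence
\[
Q^F_{ij}=\frac{\deg_F(i)}n+\frac{\deg_F(j)}m-\frac{|F|}{mn}\ \ge\ \frac1n+\frac1m-\frac{m+n-1}{mn}=\frac1{mn}.
\]
Now apply Proposition~\ref{prop:vertex} and Theorem~\ref{thm:vertex}(1).
\end{proof}

For the converse, give every edge unit resistance and send a unit current from $i$ to $j$, where $e=(i,j)\in\Omega$. Let $\varphi$ be the voltage. For a row $k$ and a column $\alpha$, set $v^e_{k\alpha}=\varphi(k)-\varphi(\alpha)$. The array $v^e$ is additive and has the same row and column sums as $\one_e$. Thus $v^e=\pi_\cA\one_e$, and
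\begin{equation}
\label{eq:current}
Q^F_e=\sum_{f\in F}v^e_f .
\end{equation}

\begin{theorem}[Spanning trees of negative current]
\label{thm:tree}
Every 3-connected bipartite graph that is not complete bipartite has an edge $e$ and a spanning tree $F\not\ni e$ with $\sum_{f\in F}v^e_f<0$.
\end{theorem}

\begin{proof}[Proof sketch for Theorems~\ref{thm:tree} and~\ref{thm:main}(2)]
Contract the edges of nonpositive current. By conservation of current, each contracted piece holds enough negative weight to pay half the weight of two or three suitable edges on its boundary. Menger's theorem organizes these payments so that they cover a spanning tree.

To start from a prescribed $S_0$, take $F$ to be a minimum spanning tree for $v^e$, and use the marginals of $\exp(S_0-\kappa v^e)$ with $\kappa$ large. Because $v^e$ is additive, this array is exactly the initial plan. After ties are broken, it lies close to the vertex supported on $F$, and suitable costs keep the trajectory there. (See Appendix~\ref{app:dense}.)
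\end{proof}

These marginals span many orders of magnitude, but only because $S_0$ is prescribed. The plan $\one_F$ is already a trap by Theorem~\ref{thm:vertex}(2). Its marginals are the degrees of $F$, and they are strictly feasible because $\one_F$ can be perturbed along every fundamental cycle.

The hypothesis of 3-connectivity cannot be weakened to 2-connectivity. If $\Omega$ is a single cycle, then $\cZ$ is spanned by one alternating vector, whose sign is constant on $N$. So $Q^F=|N|/|\Omega|>0$ on $N$, and the layer is trainable for all strictly feasible marginals.

\section{Unit Marginals and Canonical Sparse Masks}
\label{sec:unit}

Now let $m=n$ and $a=b=\one$. Every vertex is a permutation matrix, so $V=\one_F$. Two vertices differ by an element of $\cZ$, so $Q^F$ is the same array $Q$ for all of them. It is the signed matrix on $\Omega$ of least Frobenius norm with unit row and column sums. Since $\|V-Q\|^2=n-\|Q\|^2$ for every vertex, $Q$ is the \emph{circumcenter} of the polytope in its affine hull.

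\begin{theorem}[Circumcenter test]
\label{thm:center}
Consider a strictly feasible layer with unit marginals. If $Q$ lies in the relative interior of the polytope, that is, $Q>0$ on $\Omega$, then the layer is trainable. In that case, for generic costs and admissible steps, the cost gap is $(n-\|Q\|^2+o(1))/(\eta t)$. If $Q$ lies outside the polytope, then some permutation is a trap.
\end{theorem}

\begin{corollary}[Regular masks and global hubs]
\label{cor:masks}
Assume unit marginals.
\begin{enumerate}[leftmargin=1.5em]
\item Every $d$-regular mask with $d\ge2$ is trainable. This covers circular bands, regular expanders, and hypercube masks.
\item Take a $d$-regular mask on $n$ tokens, and add $r\ge1$ hub rows and $r$ hub columns joined to everything. The layer is trainable if $n<2d+r$ and has a trap if $n>2d+r$.
\item If $n>r$, deleting the $r^2$ hub--hub edges from the mask in (2) gives a trainable layer.
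\end{enumerate}
\end{corollary}

\begin{theorem}[Threshold for random masks]
\label{thm:random}
Fix $\kappa>1$, and include each edge of $[n]\times[n]$ independently with probability $\kappa(\ln n)/n$. Let $\kappa_*=1/(4\ln2-2)\approx1.294$. With probability tending to one, unit marginals are strictly feasible, and the layer is trainable if $\kappa>\kappa_*$ and has a trap if $\kappa<\kappa_*$.
\end{theorem}

Random masks therefore become feasible strictly before they become trainable. The obstruction is an edge whose endpoints both have more than twice the mean degree. Appendix~\ref{app:unit} contains the proofs for this section.

\section{Computational Complexity and an Exact Example}
\label{sec:example}

\paragraph{Complexity.}
Computing $Q^F$ takes one Laplacian solve on $\Omega$. For unit marginals, one solve tests all vertices together. In Theorem~\ref{thm:tree}, the edge $e$ is chosen by a local rule (Lemma~\ref{lem:good}), and $F$ then requires one solve and one minimum spanning tree.

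\paragraph{Mixing is not necessary.}
Forde \cite[Theorem 2]{forde} proves that the Dobrushin coefficient $\tau$ of one scaling cycle is bounded away from one over all scores exactly when every face has pairwise two-hop column overlap. A permutation vertex has no such overlap. So dense and regular masks with unit marginals fail that condition, and they are trainable.

\paragraph{Mixing is not sufficient.}
Delete the entry $(2,1)$ from a dense $4\times3$ mask. For $H>3$, use the marginals of the vertex $V$ below, whose support $F$ is a spanning tree:
\[
V=\begin{pmatrix}H&H&H\\ \cdot&0&1\\ 1&0&0\\ 1&0&0\end{pmatrix},
\qquad
Q^F=\frac1{72}\begin{pmatrix}104&47&65\\ \cdot&27&45\\ 56&-1&17\\ 56&-1&17\end{pmatrix}.
\]
The second array is additive, with row sums $(3,1,1,1)$ and column sums $(3,1,2)$, so it is indeed $Q^F$. Its negative entries make $V$ a trap. On the other hand, the first row is a full hub with $\delta_j=a_1+b_j-T>0$ for every $j$. In this situation \cite[Corollary 2]{forde} gives, for all scores,
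\[
\tau\le1-\Bigl(\min_j\frac{\delta_j}{b_j}\Bigr)\frac{\sum_j\delta_j}{a_1}=1-\Bigl(1-\frac3H\Bigr)\Bigl(1-\frac2H\Bigr)\le\frac5H .
\]

\section{Limitations and Conclusion}

\paragraph{Limitations.}
Theorems~\ref{thm:vertex} and~\ref{thm:center} do not decide the case in which the smallest relevant entry of the fit is exactly zero. Theorem~\ref{thm:main} has no such gap. The positive results assume generic costs, and the negative results do not say how likely a trap is under a given distribution of costs. We do not treat nonlinear losses, shared score parameters, adaptive optimizers, or truncated scaling.

\paragraph{Conclusion.}
The mask of a Sinkhorn layer determines whether gradient descent can solve the transport problems that the layer represents. Among 3-connected masks, a guarantee for all marginals requires every edge. With unit marginals, sparsity is compatible with such a guarantee: equal degrees suffice, and a hub mask can be repaired by removing the edges between hubs.

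\appendix

\section{Proofs for Section~\ref{sec:calculus}}
\label{app:calculus}

\begin{proof}[Proof of Proposition~\ref{prop:calculus}]
The array $\tilde h$ is the residual of $h$ after projection onto $\cA$ in the $P$-weighted inner product, so it exists and is unique. Along $S+sh$, the derivative of $\log P$ lies in $h+\cA$ and that of $P$ lies in $\cZ$. Hence $P'=P\odot\tilde h$, and
\[
\ip c{P'}=\ip{\tilde c}{P\odot\tilde h}=\ip{P\odot\tilde c}h .
\]
Next, $P''=P\odot\tilde h^2+P\odot A$ for some $A\in\cA$, and $P''\in\cZ$. So $\ip c{P''}=\ip{\tilde c}{P''}=\sum_eP_e\tilde c_e\tilde h_e^2$.

For an edge $f$, send a unit current between its endpoints in the network with conductances $P$. Let $I^f$ be this current, signed from rows to columns. Then $I^f\in P\odot\cA$ and $I^f-\one_f\in\cZ$. The current is acyclic, so it is an average of simple paths and $\|I^f\|_1\le m+n-1$. Now $(h-\tilde h)_f=\ip{h-\tilde h}{I^f}=\ip h{I^f}$, which gives the first bound. The second follows by duality from $\ip{P\odot\tilde h}{k}=\ip{P\odot h}{\tilde k}$ for all $k\in\R^\Omega$.
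\end{proof}

By Cauchy--Schwarz, $\|\nabla\ell\|_1\le(T\sum_eP_e\tilde c_e^2)^{1/2}\le T\|c\|_\infty$. Therefore
\[
|\nabla^2\ell[h,h]|\le(m+n)^2\|\nabla\ell\|_1\|h\|^2\le L\|h\|^2 .
\]
Write $g_t=\nabla\ell(S_t)$ and $\gamma_t=\|g_t\|$. Along an admissible step the gradient norm is at most $2\gamma_t$, so the Hessian is $O(\gamma_t)$. Taylor's theorem and Proposition~\ref{prop:calculus} give
\begin{equation}
\label{eq:descent}
\tfrac12\eta\gamma_t^2\le\ell(S_t)-\ell(S_{t+1})=\eta\gamma_t^2+O(\gamma_t^3),
\qquad
\|\log P_{t+1}-\log P_t\|_\infty=O(\gamma_t).
\end{equation}
In particular, $\sum_t\gamma_t^2<\infty$.

\begin{proof}[Proof of Proposition~\ref{prop:vertex}]
Let $P^*$ be a limit point of the plans. The reduced costs are bounded, so along a further subsequence they converge to some $c^*\in c+\cA$. Since $\gamma_t\to0$, the array $c^*$ vanishes on the support of $P^*$. Additive arrays have zero alternating sum on cycles, so by genericity this support is a forest. Thus all limit points are vertices. There are finitely many vertices and $P_{t+1}-P_t\to0$, so the sequence converges.
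\end{proof}

\section{Proof of the Vertex Dichotomy}
\label{app:vertex}

Fix a vertex $V$, a generic cost $c$, and an admissible step. Constants in $O(\cdot)$, $\lesssim$, and $\asymp$ may depend on these data and on the layer, but not on $S$ or $t$. For $P=P(S)$, put
\[
\rho=\sum_{e\in N}P_e,\qquad E=\ip c{P-V},\qquad g=\nabla\ell(S),\qquad\gamma=\|g\| .
\]
An element of $\cZ$ is determined linearly by its entries outside any given forest. In particular, $\|P-V\|\lesssim\rho$.

\begin{lemma}[Estimates near a vertex]
\label{lem:local}
If $\rho$ is small enough, then $\gamma\asymp\rho$ and $E=\sum_{e\in N}g_e+O(\rho^2)$.
\end{lemma}

\begin{proof}
Since $F$ is a forest, some $\hat c\in c+\cA$ vanishes on $F$. Proposition~\ref{prop:calculus} gives $\gamma\lesssim\|P\odot\hat c\|_1\lesssim\rho$. On $F$ the plan is bounded below, so $\tilde c=O(\rho)$ there. Hence $E=\ip{\tilde c}{P-V}=\sum_Ng_e+O(\rho^2)$.

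By genericity there is $\Delta>0$, independent of $S$, such that $F'=\{e:|\tilde c_e|<\Delta\}$ is a forest. For small $\rho$ it contains $F$. Outside $F'$ we have $V_e=0$ and $P_e\le\gamma/\Delta$. These entries determine $P-V\in\cZ$, so $\rho\lesssim\gamma$.
\end{proof}

Call $x\in\R^\Omega$ a \emph{margin vector} if, with $y=\pi_\cZ x$,
\begin{equation}
\label{eq:kkt}
x=0\text{ on }F,\qquad x_e\ge1,\quad y_e\ge0,\quad y_e(x_e-1)=0\quad(e\in N).
\end{equation}
These are the optimality conditions for minimizing $\|\pi_\cZ x\|^2$ subject to $x=0$ on $F$ and $x\ge1$ on $N$. A nonnegative convex quadratic attains its minimum on a polyhedron, so a margin vector exists. We have $y\ne0$ because $\ip y{P-V}=\ip xP>0$. Also $\|y\|^2=\ip xy=\sum_Ny_e$.

Let $D=\{e:x_e>1\}$. The all-ones array is additive, so
\begin{equation}
\label{eq:fit}
\pi_\cZ\one_N=Q^F-\one_F .
\end{equation}
Thus $\one_N$ is a margin vector when $Q^F\ge0$ on $N$. If $Q^F$ has a negative entry on $N$, every margin vector has $D\neq\emptyset$.

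Fix a margin vector, put $\delta=\sum_{e\in D}P_e$, and decompose
\[
\pi_\cZ S=-Ry+\zeta,\qquad g=\frac{\ip yg}{\|y\|^2}\,y+g^\perp,\qquad\zeta,g^\perp\perp y .
\]
For small $\rho$ we have $R\|y\|^2=-\ip y{\log P}\ge-\|y\|^2\log\rho-O(1)$, because $y\ge0$ on $N$. Also $\ip yg=\ip xg$ and $|g_e|\lesssim P_e$. With Lemma~\ref{lem:local}, this gives
\begin{equation}
\label{eq:basic}
\rho\gtrsim e^{-R},\qquad\ip yg=E+O(\rho^2+\delta).
\end{equation}

\begin{lemma}[Margin inequality]
\label{lem:margin}
Suppose that $\rho$ is small and $E\asymp\rho$ at times $t$ and $t+1$. Then $M=\log E+R$ is bounded below by a constant at these times, and
\[
M_{t+1}-M_t\le-\eta\,\frac{\|g_t^\perp\|^2}{E_t}+O(\rho_t^2+\delta_t).
\]
\end{lemma}

\begin{proof}
The lower bound follows from \eqref{eq:basic}. We have $R_{t+1}-R_t=\eta\ip y{g_t}/\|y\|^2$, and \eqref{eq:descent} gives $\log(E_{t+1}/E_t)\le-\eta\gamma_t^2/E_t+O(\rho_t^2)$. Adding,
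\[
M_{t+1}-M_t\le-\eta\frac{\|g_t^\perp\|^2}{E_t}-\frac{\eta\ip y{g_t}}{\|y\|^2E_t}\bigl(\ip y{g_t}-E_t\bigr)+O(\rho_t^2).
\]
The middle term is $O(\rho_t^2+\delta_t)$, by \eqref{eq:basic} and $\gamma_t\lesssim E_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vertex}(1)]
Take $x=\one_N$, so that $\delta=0$ and $y=Q^F$ on $N$. For large $t$, \eqref{eq:descent} and Lemma~\ref{lem:local} give
\[
\rho_t=\sum_{s\ge t}(\rho_s-\rho_{s+1})\lesssim\sum_{s\ge t}\gamma_s^2\lesssim E_t\lesssim\rho_t .
\]
So Lemma~\ref{lem:margin} applies from some time on. Summing it from that time yields
\begin{equation}
\label{eq:align}
\sum_t\|g_t^\perp\|^2/E_t<\infty .
\end{equation}
On the other hand, $\sum_t\gamma_t=\infty$, because $\log\rho_t\to-\infty$ in steps of size $O(\gamma_t)$. Since $E_t\asymp\gamma_t$, it follows that $\|g_t^\perp\|/\gamma_t\to0$ along a subsequence. By \eqref{eq:basic}, $\ip y{g_t}>0$ for large $t$, so $g_t/\gamma_t\to y/\|y\|$ along this subsequence.

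At these times the reduced costs are eventually positive on $N$. Any limit point $c^*\in c+\cA$ of them is nonnegative on $N$ and zero on $F$. Hence $\ip c{P-V}=\ip{c^*}P\ge0$ for every feasible $P$, and $V$ is optimal.

For the rate, \eqref{eq:descent} and \eqref{eq:basic} give
\[
\frac1{E_{t+1}}-\frac1{E_t}=\frac\eta{\|y\|^2}+\eta\frac{\|g_t^\perp\|^2}{E_t^2}+O(\rho_t).
\]
The right side eventually lies between two positive constants, so $E_t\asymp1/t$. By \eqref{eq:align} and Kronecker's lemma, the Ces\`aro means of $\|g_t^\perp\|^2/E_t^2$ tend to zero. Therefore $\eta tE_t\to\|y\|^2=\sum_NQ^F_e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vertex}(2)]
Here $D\ne\emptyset$. Consider the generic costs $c\in\hat c+\cA$ such that $\hat c=0$ on $F$, $\hat c>0$ on $N\setminus D$, and $V$ is not optimal. This set is open, because $(\hat c|_N,A)\mapsto\hat c+A$ maps $\R^N\times\cA$ linearly onto $\R^\Omega$. It is nonempty, because a strictly positive plan beats $V$ when $\hat c$ is negative enough on $D$. Fix such a cost.

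\emph{Step 1: estimates on a cone of scores.}
Let $\mathcal U=\{S:R\ge R_*,\ \|\zeta\|\le\varepsilon R\}$, with $\varepsilon$ small and then $R_*$ large. Entropy is bounded on the polytope, so the variational definition of $P$ gives, on $\mathcal U$,
\[
O(1)\ge\ip S{V-P}=R\ip xP+\ip\zeta{V-P}\ge R\rho/2 .
\]
Thus $\rho$ is small on $\mathcal U$.

The cone $\{z\in\cZ:z\ge0\text{ on }N\}$ has finitely many generators $z^k$, which we normalize by $\sum_Nz^k_e=1$. Write $P-V=\sum_k\lambda_kz^k$ with $\lambda_k\ge0$. On $N$ we have $P_e\ge\lambda_kz^k_e$, and on $F$ we have $\log P_e=O(1)$. Hence
\[
\log\lambda_k\le\ip{z^k}{\log P}+O(1)=-R\ip{z^k}x+O(1+\|\zeta\|).
\]
Now $\ip{z^k}x\ge1$ for every $k$. Moreover, there is $\sigma\in(0,1)$ such that $\ip{z^k}x\ge1+2\sigma$ whenever $z^k$ is nonzero on $D$. For small $\varepsilon$, these bounds and \eqref{eq:basic} give
\begin{equation}
\label{eq:cone}
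\rho\lesssim e^{-R+O(\|\zeta\|)},\qquad\delta\lesssim e^{-(1+\sigma)R}\lesssim\rho^{1+\sigma}\qquad\text{on }\mathcal U .
\end{equation}
For large $R_*$ it follows that $E=\ip{\hat c}P\asymp\rho\asymp\gamma$ on $\mathcal U$.

\emph{Step 2: the trajectory stays in the cone.}
Start with $\|\zeta_0\|<1$ and with $R_0$ above a large threshold. This is an open set of scores, and $M_0=O(1)$ on it by \eqref{eq:basic} and \eqref{eq:cone}. Suppose $S_0,\dots,S_t\in\mathcal U$. Since $E_s-E_{s+1}\gtrsim E_s^2$,
\[
\sum_{s<t}(\rho_s^2+\delta_s)\lesssim\sum_{s<t}(E_s-E_{s+1})E_s^{\sigma-1}\le E_0^\sigma/\sigma .
\]
Lemma~\ref{lem:margin} now gives $M_t=O(1)$ and $\sum_{s<t}\|g_s^\perp\|^2/E_s=O(1)$. In addition,
\[
\sum_{s<t}E_s\lesssim\log(E_0/E_t)=R_t-R_0+O(1).
\]
So $R_t\ge R_0-O(1)$, and by Cauchy--Schwarz, $\|\zeta_t\|\le1+\eta\sum_{s<t}\|g_s^\perp\|\lesssim\sqrt{R_t}$. None of these constants depends on $R_0$ or $t$. One step moves $S$ by $O(1)$, so $S_{t+1}\in\mathcal U$ if the threshold for $R_0$ is large enough. By induction the trajectory stays in $\mathcal U$, and $\rho_t\asymp\gamma_t\to0$.
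\end{proof}

\section{Proofs for Section~\ref{sec:dense}}
\label{app:dense}

\subsection{Spanning Trees of Negative Current}

Let $\Omega$ be 3-connected and not dense. Every degree, and every edge cut, is at least three. Write $\nb(x)$ for the neighborhood of a node $x$. Two nodes are \emph{twins} if they have the same neighborhood. An edge is \emph{good} if it satisfies two conditions:
\begin{itemize}[leftmargin=1.5em]
\item it is the middle edge of an induced path on four nodes;
\item neither endpoint is a node of degree three whose other two neighbors are twins.
\end{itemize}

\begin{lemma}
\label{lem:good}
There is a good edge.
\end{lemma}

\begin{proof}
Some row and column are at distance three, so there is an induced path $\alpha_0,i,j,k$. If $(i,j)$ is not good, then by symmetry we may assume that $\nb(j)=\{i,k,k'\}$ with $k,k'$ twins.

Suppose first that $\nb(k)\subseteq\nb(i)$. Then $\deg i\ge4$, since $\alpha_0\notin\nb(k)$. Some $\alpha\in\nb(k)$ has degree at least four, for otherwise $i$ would separate $\nb(k)\cup\{k,k'\}$ from $\alpha_0$. The path $\alpha_0,i,\alpha,k$ shows that $(i,\alpha)$ is good.

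Otherwise take $\alpha\in\nb(k)\setminus\nb(i)$. The path $\alpha,k,j,i$ is induced and $i,k'$ are not twins. So $(k,j)$ is good unless $\nb(k)=\{j,\alpha,\alpha'\}$ with $\alpha,\alpha'$ twins. In that case take $k''\in\nb(\alpha)\setminus\{k,k'\}$. It is not adjacent to $j$, so the path $j,k,\alpha,k''$ is induced. Neither $j,\alpha'$ nor $k',k''$ are twins, so $(k,\alpha)$ is good.
\end{proof}

Fix a good edge $e=(i,j)$, and write $v=v^e$. The graph $\Gamma=\Omega-\{i,j\}$ is connected. By the maximum principle and the connectivity of $\Omega-i$ and $\Omega-j$, we have $\varphi(j)<\varphi(x)<\varphi(i)$ for all $x\in\Gamma$. So all edges at $i$ or $j$ have positive weight, and $e$ is the unique heaviest edge. Let $\mu$ and $\nu$ be the least weights of an edge at $i$ and at $j$. The maximum principle also gives $\max_\Gamma\varphi=\varphi(i)-\mu$.

At each node $x\in\Gamma$ the weights sum to zero. Let $\theta(x)$ be the sum of the positive ones, and call $x$ \emph{active} if $\theta(x)>0$. For a column $\alpha$ and a row $k$, let $w(\alpha,k)=\max\{-v_{k\alpha},0\}$ if they are adjacent, and $w(\alpha,k)=0$ otherwise.

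A \emph{cell} is a connected component of the subgraph of $\Gamma$ formed by the edges with $v\le0$. A \emph{link} is an edge other than $e$ whose endpoints are not in a common cell. Links have positive weight, and we direct them from row to column. Every cell meets a link. By following the current, we see that every cell is reachable from $i$ along links and can reach $j$. Exchanging rows with columns and negating $\varphi$ preserves $v$ and reverses all links, so each statement below has a mirror image.

We will use the following observation several times.
\begin{enumerate}[label=(Z),leftmargin=2.5em]
\item If an active node has an edge of weight zero, then its cell contains either an active node of the opposite type at the same voltage, or two other active nodes at the same voltage.
\end{enumerate}
Indeed, if the other endpoint of the edge is active, the first alternative holds. Otherwise consider the maximal connected set of inactive nodes containing that endpoint. Its neighbors are active nodes of the same cell at the same voltage. They separate it from $i$, so there are at least three of them. Note that (Z) applies to any active node with only two nonzero edges.

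For a connected union of cells $X$, let $s(X)$ be the maximum of $-\sum v_f$ over spanning trees of $X$. We must prove that
\begin{equation}
\label{eq:goal}
s(\Gamma)>\mu+\nu .
\end{equation}
Attaching $i$ and $j$ by their lightest edges then gives the tree in Theorem~\ref{thm:tree}.

In a cell $C$, any forest of negative edges extends to a spanning tree by nonpositive edges. For a column $\alpha$ and a row $k$ of $C$, the negative edges at $\alpha$ or $k$ form a forest $D(\alpha,k)$. Hence
\begin{equation}
\label{eq:stars}
s(C)\ge\theta(\alpha)+\theta(k)-w(\alpha,k),\qquad s(C)\ge\theta(x)\quad(x\in C).
\end{equation}
If $s(C)=\theta(\alpha)$, then $C$ has no active column other than $\alpha$, since a negative edge at such a column could be added to the star at $\alpha$.

If disjoint connected unions of cells $X$ and $Y$ are joined by a link $f$, then
\begin{equation}
\label{eq:join}
s(X\cup Y)\ge s(X)+s(Y)-v_f .
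\end{equation}
Since $s(C)\ge v_f$ for every link $f$ at a cell $C$, the function $s$ is monotone under inclusion.

\begin{lemma}[Payments by one cell]
\label{lem:cell}
Let $C$ be a cell.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For distinct links $f_1,f_2$ at $C$, we have $2s(C)>v_{f_1}+v_{f_2}$.
\item If distinct links $f_1,f_2$ enter $C$ and $f_3$ leaves it, then $2s(C)\ge v_{f_1}+v_{f_2}+v_{f_3}$. If equality holds, then no other link enters $C$, and $f_1,f_2$ enter at two distinct columns of equal voltage. If in addition both come from $i$, these columns are twins.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise $s(C)=v_{f_1}=v_{f_2}$. By symmetry, let $f_1$ enter at a column $\alpha$. Then $\alpha$ is the only active column, and $f_1$ is its only positive edge. So $f_2$ leaves from a row $k$, which is likewise the only active row. Now $\alpha$ has only two nonzero edges and $\varphi(k)<\varphi(\alpha)$, contradicting (Z).

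(b) Let $f_1,f_2$ enter at $\alpha,\alpha'$, and let $f_3$ leave from $k$. If $\alpha=\alpha'$, then $2s(C)\ge\theta(\alpha)+\theta(k)$ gives the inequality. Equality would make $\alpha$ and $k$ the only active nodes and leave $k$ with only two nonzero edges, contradicting (Z).

If $\alpha\ne\alpha'$, add \eqref{eq:stars} for $\alpha$ and $\alpha'$, and use $w(\alpha,k)+w(\alpha',k)\le\theta(k)$. This gives
\[
2s(C)\ge\theta(\alpha)+\theta(\alpha')+\theta(k)\ge v_{f_1}+v_{f_2}+v_{f_3}.
\]
Suppose equality holds. Then $f_1$ and $f_2$ are the only positive edges at $\alpha$ and $\alpha'$. All negative edges at $k$ go to $\alpha$ or $\alpha'$. Both $D(\alpha,k)$ and $D(\alpha',k)$ have value $s(C)$.

A negative edge at a third column could be added to $D(\alpha,k)$, so $\alpha$ and $\alpha'$ are the only active columns. Thus no other link enters $C$, and every active row lies below one of these columns. A row $k'\ne k$ is a leaf or is isolated in both forests, so optimality forces $w(\alpha,k')=w(\alpha',k')$. Some such row is active, since otherwise $\alpha$ would have only two nonzero edges and would violate (Z). Therefore $\varphi(\alpha)=\varphi(\alpha')$. By (Z), neither column has an edge of weight zero.

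If both links come from $i$, then $\theta(\alpha)=\theta(\alpha')$, and so $w(\alpha,k)=w(\alpha',k)$ as well. The two columns then have the same neighbors.
\end{proof}

\begin{lemma}[Payments by a connected set]
\label{lem:set}
Let $X$ be a connected union of cells, and let $f_1,f_2,f_3$ be distinct links with exactly one endpoint in $X$. Suppose a directed path of cells in $X$ is entered by $f_1$ and left by $f_2$. Then $2s(X)\ge v_{f_1}+v_{f_2}+v_{f_3}$. If equality holds, the path is a single cell, all three links meet it, and equality holds there in Lemma~\ref{lem:cell}(b) or its mirror image.
\end{lemma}

\begin{proof}
Join the cell at $f_3$ to the path by a shortest undirected path of cells in $X$. This gives a tree of cells. Counting $f_1,f_2,f_3$, one cell meets three links of the tree, of which at least one enters and one leaves. Every other cell meets two. Add the inequalities of Lemma~\ref{lem:cell} over these cells. Each internal link appears twice, so \eqref{eq:join} and monotonicity give the claim. Any cell with two links makes the inequality strict.
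\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
By Menger's theorem, either there are two directed paths from $i$ to $j$ with no common cell, or some cell $C^*$ lies on every such path. We prove \eqref{eq:goal} in three cases.

\emph{Case 1: two disjoint paths.}
Since $\Gamma$ is connected, the paths lie in disjoint connected unions of cells $X,Y$ joined by a link $f$, say from $X$ to $Y$. By Lemma~\ref{lem:set}, both $2s(X)$ and $2s(Y)$ are at least $\mu+\nu+v_f$. So $s(\Gamma)\ge\mu+\nu$.

If equality held, the link from $i$ into $Y$ would have weight $\mu$. By Lemma~\ref{lem:cell}(b), $f$ would then enter a column of voltage $\varphi(i)-\mu=\max_\Gamma\varphi$. This is impossible, because $f$ comes from a row of $\Gamma$ with higher voltage.

\emph{Case 2: every link at $i$ or $j$ meets $C^*$.}
Since $e$ is good, $C^*$ contains nonadjacent nodes $\alpha_0\in\nb(i)$ and $k_0\in\nb(j)$. By \eqref{eq:stars},
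\[
s(\Gamma)\ge s(C^*)\ge\theta(\alpha_0)+\theta(k_0)\ge\mu+\nu .
\]
Suppose equality holds. The forest $D(\alpha_0,k_0)$ consists of two disjoint stars, and one more edge cannot close a cycle. So every negative edge of $C^*$ meets $\alpha_0$ or $k_0$. Take further neighbors $\alpha_1$ of $i$ and $k_1$ of $j$ in $C^*$. Then
\[
\mu\le\theta(\alpha_1)=w(\alpha_1,k_0)\le\theta(k_0)=\nu\le\theta(k_1)=w(\alpha_0,k_1)\le\theta(\alpha_0)=\mu .
\]
Hence $\alpha_0,\alpha_1,k_0,k_1$ are the only active nodes of $C^*$, and each has only two nonzero edges. Both columns have voltage $\varphi(i)-\mu$ and both rows are lower. This contradicts (Z).

\emph{Case 3: some link at $i$ or $j$ misses $C^*$.}
By symmetry, let it be a link at $i$. Let $U$ be the union of the cells reachable from $i$ by directed paths that avoid $C^*$. Let $X$ be a connected component of $U$, and put $Y=\Gamma\setminus X$. Then $X$ receives a link from $i$, and every link leaving $X$ enters $C^*$.

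Each cell of $U\setminus X$ has a directed path to $C^*$ in $Y$. Each cell outside $U$ has a directed path from $C^*$ that avoids $U$. So $Y$ is connected, and every link at $j$ is reached from $C^*$ outside $U$.

Suppose $X$ receives at least two links from $i$. Follow a directed path from one of them to a link $f$ that leaves $X$. Apply Lemma~\ref{lem:set} to $X$ with $f$ and two links at $i$, and to $Y$ with $f$ and two links at $j$:
\[
2s(X)\ge2\mu+v_f,\qquad2s(Y)\ge v_f+2\nu .
\]
Suppose instead that $X$ receives only one link from $i$. Then at least two links join $X$ and $Y$. Let $f$ be the lightest of them. A second link at $i$ starts a directed path in $Y$ through $C^*$ to $j$. Lemma~\ref{lem:set} now gives
\[
2s(X)\ge\mu+2v_f,\qquad2s(Y)\ge\mu+2\nu .
\]
In both situations, \eqref{eq:join} yields $s(\Gamma)\ge\mu+\nu$.

If equality held, the path used in $Y$ would be the single cell $C^*$. By the mirror image of Lemma~\ref{lem:cell}(b), exactly two links would leave $C^*$, and they would go from twin rows to $j$. Every link at $j$ is reached from $C^*$, so $j$ would have degree three. This contradicts the goodness of $e$.
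\end{proof}

\subsection{Failure from a Prescribed Initialization}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
\emph{Step 1: the instance.}
Take $e$ as above. Perturb $v^e$ within $\cA$ to an array $v'$ with distinct entries. If the perturbation is small, the minimum spanning tree $F$ of $v'$ is also minimal for $v^e$. It omits the heaviest edge $e$, and $Q^F_e<0$ by \eqref{eq:current} and Theorem~\ref{thm:tree}.

For $f\in N=\Omega\setminus F$, let $z^f\in\cZ$ be its alternating fundamental cycle, with $z^f_f=1$. These vectors form a basis of $\cZ$, so their Gram matrix $K$ is positive definite. Take $x,y$ as in \eqref{eq:kkt}. By \eqref{eq:fit} there is an edge $d\in N$ with $x_d>1$, and then $y_d=0$. From now on we restrict $x$ and $y$ to $N$. They satisfy $Ky=x$, so $y\ne0$ and $N\neq\{d\}$.

Let $\beta,\varepsilon\in(0,1)$ be small constants chosen below, and write $P^0=P(S_0)$. We require
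\begin{gather}
P^0_f<\varepsilon P^0_h\quad\text{whenever }f\in N,\ h\in F,\ z^f_h\ne0,\label{eq:sep}\\
\omega_f:=P^0_f\ip{z^f}c\in(1,2)\quad(f\in N\setminus\{d\}),\qquad\omega_d:=P^0_d\ip{z^d}c\in(-2\beta,-\beta).\label{eq:costs}
\end{gather}
For the marginals of $\exp(S_0-\kappa v')$, the plan $P^0$ is that array. It satisfies \eqref{eq:sep} for large $\kappa$, because each $f\in N$ is the heaviest edge of its fundamental cycle under $v'$. We can then choose a generic $c$ satisfying \eqref{eq:costs}. All these conditions are open.

Every admissible step is small. Indeed, for $f\ne d$,
\[
\eta<\eta\,\omega_f\le\eta\,\varepsilon T(m+n)\|c\|_\infty\le\varepsilon .
\]

\emph{Step 2: the dynamics in cycle coordinates.}
For $f\in N$, set $u_f=\ip{z^f}{S-S_0}$. Fix $B\ge0$ and suppose $\max_fu_f\le B$. In this step, constants depend only on $\Omega$ and $B$, and $\varepsilon$ is small in terms of $\Omega$, $B$, and $\beta$.

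For $\xi$ in the box $\prod_f[0,2e^{u_f}]$, define $P^\xi=P^0+\sum_f(\xi_f-1)P^0_fz^f$. By \eqref{eq:sep}, $P^\xi_h/P^0_h=1+O(\varepsilon)$ on $F$. In particular, $\xi=0$ gives a vertex $V$ with support $F$. The continuous map
\[
\xi\longmapsto\Bigl(e^{u_f}\prod_{h\in F}(P^\xi_h/P^0_h)^{-z^f_h}\Bigr)_{f\in N}
\]
sends the box into itself, so it has a fixed point. There $P^\xi$ is a positive plan with $\ip{z^f}{\log P^\xi-S}=0$ for all $f$, and hence $P^\xi=P(S)$. Consequently
\begin{equation}
\label{eq:approx}
P_f/P^0_f=\xi_f=e^{u_f}(1+O(\varepsilon))\qquad(f\in N).
\end{equation}

Next let $g=P\odot\tilde c$. From $\ip{z^f}{\tilde c}=\ip{z^f}c$ we obtain
\[
g_f=P_f\ip{z^f}c-\sum_{h\in F}z^f_h\frac{P_f}{P_h}g_h=\xi_f\bigl(\omega_f+O(\varepsilon\|g\|)\bigr).
\]
Since $g=\sum_{f\in N}g_fz^f$, this first gives $\|g\|=O(1)$. It then shows that one step of \eqref{eq:gd} has the form
\begin{equation}
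\label{eq:lv}
u\longmapsto u-\eta K(\bar\omega\odot e^u),\qquad\bar\omega_f\in[\tfrac12,3]\quad(f\ne d),\qquad|\bar\omega_d|\le3\beta .
\end{equation}
The coefficients $\bar\omega$ may change from step to step.

\emph{Step 3: comparison with a ray.}
Let $\tau_t=\log(1+\eta t)$. Its increment $\Delta\tau$ lies in $[\frac12\eta e^{-\tau},\eta e^{-\tau}]$. Put $w=u+\tau x$ and $W=\frac12w^\top K^{-1}w$, so that $w=0$ at time zero. As long as \eqref{eq:lv} holds,
\[
\Delta W=\ip wp+\tfrac12p^\top Kp,\qquad p_f=y_f\Delta\tau-\eta\bar\omega_fe^{w_f-x_f\tau}.
\]
We bound the terms as follows, with constants that depend only on $K$, $x$, and $y$.
\begin{itemize}[leftmargin=1.5em]
\item If $y_f>0$, then $x_f=1$ and $w_fp_f=\eta e^{-\tau}w_f(y'-\bar\omega_fe^{w_f})$ for some $y'\in[y_f/2,y_f]$. This is at most $O(\Delta\tau)$, uniformly in $w_f$.
\item If $y_f=0$ and $f\ne d$, then $w_fp_f\le3\eta e^{-\tau}$, because $-w_fe^{w_f}\le1$.
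\item For the remaining edge, $|w_dp_d|\le6\beta\|w\|e^{\|w\|-(x_d-1)\tau}\Delta\tau$.
\item The quadratic term is $O(\eta e^{2\|w\|-\tau}\Delta\tau)$.
\end{itemize}
Let $C_0\Delta\tau$ bound the sum of the terms of the first two kinds. Choose $A$ so that $W\le C_0\tau+1$ implies $\|w\|\le A\sqrt{1+\tau}$. Then set $B=\sup_{\tau\ge0}(A\sqrt{1+\tau}-\tau)$.

Suppose $\|w\|\le A\sqrt{1+\tau}$ up to time $t$. Then $\max_fu_f\le B$ at these times, so \eqref{eq:lv} holds. The factors multiplying $\Delta\tau$ in the last two bounds decay exponentially in $\tau$, and $\Delta\tau\le1$. Summing,
\[
W_{t+1}\le C_0\tau_{t+1}+C_A(\beta+\eta),
\]
where $C_A$ depends only on $A$, $K$, $x$, and $y$. Choose $\beta$, and then $\varepsilon$, so small that $C_A(\beta+\varepsilon)\le1$ and Step 2 applies. By induction, $\|w\|\le A\sqrt{1+\tau}$ at all times. Hence $u_f\to-\infty$ for every $f\in N$, and $P_t\to V$ by \eqref{eq:approx}.

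\emph{Step 4: the cost of the limit.}
The decrease achieved is $\ip c{P^0-V}=\sum_f\omega_f\le2|N|$. On the tree edges $h$ of the cycle $z^d$ we have $V_h\ge P^0_h/2>P^0_d/(2\varepsilon)$. So $V+P^0_dz^d/(2\varepsilon)$ is feasible, and its cost is below that of $V$ by at least $\beta/(2\varepsilon)$. Since the loss decreases along the trajectory, the possible decrease from $P^0$ is at least $\beta/(2\varepsilon)$. Taking $\varepsilon\le\epsilon_0\beta/(4|N|)$ completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:unit}}
\label{app:unit}

\begin{proof}[Proof of Theorem~\ref{thm:center}]
If $Q>0$, apply Proposition~\ref{prop:vertex} and Theorem~\ref{thm:vertex}(1). By \eqref{eq:fit}, $\sum_NQ_e=\|\pi_\cZ\one_N\|^2=\|Q-V\|^2=n-\|Q\|^2$.

If $Q$ lies outside the polytope, then $Q_e<0$ for some $e$. By strict feasibility, $Q$ is an affine combination of vertices. So not every vertex has $V_e=1$, and Theorem~\ref{thm:vertex}(2) applies to a vertex with $V_e=0$.
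\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:masks}]
It suffices to exhibit an additive array with unit row and column sums, since that array is $Q$. In (1) it is the constant $1/d$. In (3) it equals $1/n$ on token--hub edges and $(1-r/n)/d$ on token--token edges. These arrays are positive, so they also prove strict feasibility.

In (2), a small constant mass on token--hub edges extends to a positive plan. The token--token, token--hub, and hub--hub entries of $Q$ are
\[
\frac{n+r}\Lambda,\qquad\frac{d+r}\Lambda,\qquad\frac{2d+r-n}\Lambda,\qquad\text{where }\Lambda=dn+2dr+r^2 .
\]
The middle entry is the average of the other two, so the array is additive. Its row and column sums are one, and only the last entry can be nonpositive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Put $d=\kappa\ln n$, $p=d/n$, and $I(s)=s\ln s-s+1$, so that $\kappa_*=1/(2I(2))$. Since $\kappa>1$, there are constants $0<s_-<1<s_+$ with $\kappa I(s_\pm)>1$. The following hold with probability tending to one.
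\begin{itemize}[leftmargin=1.5em]
\item All degrees lie in $[s_-d,s_+d]$, and $\bar d=|\Omega|/n$ equals $d(1+O(n^{-1/2}))$, by Chernoff bounds.
\item Any two nodes have at most two common neighbors, since $n^5p^6\to0$.
\item The $0$--$1$ matrix $X$ of the mask satisfies $\|X-p\one\one^\top\|_{\mathrm{op}}=O(\sqrt d)$.
\end{itemize}
The last fact is a case of \cite[Theorem 5.2]{lei}. That result states that if a graph on $n'$ nodes has independent edges with probabilities at most $d'/n'$, where $d'\ge c_0\ln n'$, then its adjacency matrix is within $O_{c_0}(\sqrt{d'})$ of its mean in operator norm, with probability at least $1-1/n'$.

\emph{Strict feasibility.}
Suppose a nonempty set $U$ of rows, or of columns, has $|\nb(U)|\le|U|$. Counting its edges gives $s_-d|U|\le p|U|^2+O(\sqrt d\,|U|)$, so $|U|\ge s_-n/2$. If $U$ is a proper set of rows, the same argument applies to the set $U'$ of columns outside $\nb(U)$. But the operator bound forces an edge between two sets of this size. So every nonempty proper set of rows has $|\nb(U)|>|U|$. By Hall's theorem, every edge lies in a perfect matching.

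\emph{A formula for the circumcenter.}
Let $A$ be the operator that averages a function over the neighbors of each node, and let $h(x)=1/\deg x-1/\bar d$. On each side of the graph, $h$ has degree-weighted mean zero. The second singular value of the degree-normalized matrix is some $\lambda=O(d^{-1/2})$, so $\|A^kh\|_\infty=O(\sqrt n\,\lambda^k/d)$. The function
\[
u=\frac1{2\bar d}+\sum_{k\ge0}(-A)^kh
\]
satisfies $u+Au=1/\deg$. Therefore $Q_{ij}=u(i)+u(j)$.

We claim that, with probability tending to one,
\begin{equation}
\label{eq:avg}
\|A^kh\|_\infty=O(d^{-1-k/2})\qquad(k=1,2).
\end{equation}
Fix a node $x$, and reveal all edges at nodes within distance $k-1$ of it. We may assume that these edges respect the degree and common-neighbor bounds. The weights $A^k(x,x')$ are now determined and are $O(d^{-k})$ for $x'\neq x$. The term $x'=x$ contributes $O(d^{-2})$.

The degrees of the other relevant nodes $x'$ are conditionally independent, and each has the form $O(1)+\mathrm{Bin}(n-O(d),p)$. Let $D_{x'}$ be such a degree clipped to $[s_-d,s_+d]$. By Chernoff bounds, $D_{x'}$ has mean $d+O(1)$ and is sub-Gaussian with variance proxy $O(d)$. Hence $1/D_{x'}$ has mean $1/d+O(d^{-2})$ and variance proxy $O(d^{-3})$. The weighted sum has variance proxy $O(d^{-3-k})$, so it is within $O(d^{-1-k/2})$ of its mean with probability $1-O(n^{-2})$. A union bound over $x$ proves \eqref{eq:avg}.

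In the series for $u$, the terms beyond some $k_0=O(\ln n/\ln\ln n)$ sum to $o(1/d)$. Since $A$ does not increase the supremum norm, the terms with $1\le k\le k_0$ sum to $O(d^{-3/2}+k_0d^{-2})=o(1/d)$. So, uniformly over edges,
\begin{equation}
\label{eq:Q}
d\,Q_{ij}=\frac d{\deg i}+\frac d{\deg j}-1+o(1).
\end{equation}

\emph{Above the threshold.}
Choose $\varepsilon\in(0,1)$ with $2\kappa I(2/(1+\varepsilon))>1$. If $d/\deg i+d/\deg j\le1+\varepsilon$, then $\deg i+\deg j\ge4d/(1+\varepsilon)$. Given the edge $(i,j)$, this sum is distributed as $2+\mathrm{Bin}(2n-2,p)$. The expected number of such edges is therefore at most $n^{1-2\kappa I(2/(1+\varepsilon))+o(1)}\to0$. By \eqref{eq:Q}, $Q>0$ with probability tending to one.

\emph{Below the threshold.}
Choose $\varepsilon>0$ with $\kappa I(2+\varepsilon)<1/2$. Fix a set $U$ of rows and a set $U'$ of columns, each of size $\lceil n/\ln n\rceil$. Call one of their nodes \emph{heavy} if it has at least $(2+\varepsilon)d$ neighbors outside $U\cup U'$. These events are independent, and by Stirling's formula each has probability $n^{-\kappa I(2+\varepsilon)+o(1)}$. So for some $\varepsilon'>0$, with probability tending to one, each set has at least $n^{1/2+\varepsilon'}$ heavy nodes. The edges in $U\times U'$ are independent of these events, so with probability tending to one some heavy row and heavy column are adjacent. By \eqref{eq:Q}, $Q$ is negative on that edge. Theorem~\ref{thm:center} completes both cases.
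\end{proof}

\end{document}
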